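\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\newcommand{\F}{\mathcal{F}}
\newcommand{\logit}{\mathrm{logit}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\vX}{\mathfrak{X}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hA}{\bm{A}}
\newcommand{\hB}{\bm{B}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Necessary and Sufficient Conditions for Stationarity and\\ Finite Moments of GARMA-GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
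The log-Gamma and logit-Beta GARMA-GARCH models describe positive and proportional time series whose conditional mean and variance both evolve over time. Their standardized innovations change shape with the state, so the classical stationarity theory of GARCH processes does not apply, and only a sufficient condition of fourth-moment type has been proposed. In this paper we obtain exact conditions for models of any order. The log-Gamma model has a strictly stationary solution if and only if a Lyapunov exponent is negative, and a moment of given positive order is finite if and only if the corresponding moment exponent is negative. The same holds for the logit-Beta model with generic coefficients, where the exponents also depend on the ARMA part. The boundary cases are included, and the stationary solution is unique and geometrically mixing. The results also show that the previously proposed condition does not guarantee a fourth moment, and they provide the correct constant.
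\end{abstract}

\section{Introduction}

For an ARMA-GARCH model driven by i.i.d.\ innovations, the region of strict stationarity is known exactly. The conditional variance solves a linear recursion with i.i.d.\ random coefficients, and a stationary solution exists precisely when the top Lyapunov exponent of that recursion is negative \citep{Nelson1990,BP1992}. This region is much larger than the one on which the variance or the fourth moment is finite, and fitted models often lie between the two.

Many models for non-Gaussian data specify the conditional distribution of the observation directly. Examples are the GARMA model of \citet{BRS2003}, whose stationarity was studied by \citet{WMH2011}, and the martingalized version of \citet{ZXC2015}. The GARMA-GARCH model of \citet{ZXC2022} adds a GARCH recursion for the conditional variance. For its log-Gamma and logit-Beta specifications, their Theorems 1 and 2 assert that a matrix condition implies the existence of a stationary solution with finite fourth moment. We know of no later improvement of these theorems, and of no converse. The condition fails in the logit-Beta simulation and in the logit-Beta application of that paper.

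An exact theory is difficult because the law of the standardized innovation depends on the current variance and, in the logit-Beta model, on the current mean. Results on semi-strong GARCH models, such as those of \citet{Kandji2023}, take a stationary innovation sequence as given, whereas here its existence is the question. Drift and contraction methods \citep{DN2019,BS2026} yield sufficient conditions. The closest work is that of \citet{CP2004} and \citet{Cline2007}, who determine the stability of nonlinear AR-ARCH and AR-GARCH models from a homogeneous limit of the recursion; see \citet{ABB2023} for related one-dimensional results. In \citet{CP2004} a negative exponent gives geometric ergodicity, a positive one gives transience, and a moment exponent gives a sufficient condition for moments. Their analysis uses the uniform ergodicity of the direction of the limit chain. That property is not available in the logit-Beta model, where the conditional mean can dominate the volatility for arbitrarily long periods.

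We adopt the idea of a homogeneous limit and identify the limit for both models. It has centered exponential innovations in the log-Gamma case. In the logit-Beta case it has asymmetric Laplace innovations, whose skewness is set by the ratio of the conditional mean to the conditional standard deviation. Sufficient conditions then follow along the lines of \citet{CP2004}. Our main work is to prove that they are necessary, including when the exponent is zero. For the log-Gamma model this needs no further assumption. For the logit-Beta model we use two explicit conditions that hold for almost all coefficients.

Section 2 introduces the models and their limits and states the results. Section 3 works out examples, and Section 4 concludes. All proofs are collected in the Appendix.

\section{The Model}

\subsection{Two specific models}

Let $h$ be the link function, let $\mu_t$ and $\sigma_t^2$ be the conditional mean and variance of $h(y_t)$ given the past $\F_{t-1}$, and put $\varepsilon_t=h(y_t)-\mu_t$. With $L$ the lag operator, the GARMA$(p,q)$-GARCH$(r,s)$ equations are
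\begin{equation}\label{eq:model}
\phi(L)h(y_t)=\phi_0+\delta(L)\varepsilon_t,\qquad \beta(L)\sigma_t^2=\omega+\alpha(L)\varepsilon_t^2 .
\end{equation}
Here $\phi(z)=1-\sum_{j\ge1}\phi_jz^j$, $\delta(z)=1+\sum_{j\ge1}\delta_jz^j$, $\alpha(z)=\sum_{j\ge1}\alpha_jz^j$ and $\beta(z)=1-\sum_{j\ge1}\beta_jz^j$ have exact degrees $p,q,r,s$, and $\omega>0$, $\alpha_j\ge0$, $\beta_j\ge0$. Write $\psi$ and $\psi_1$ for the digamma and trigamma functions.

\medskip\noindent
{\bf (1) Log-Gamma model.} The link is $h=\log$. The conditional law of $y_t$ is Gamma, with shape $a_t$ given by $\psi_1(a_t)=\sigma_t^2$ and scale determined by $\mu_t$.

\medskip\noindent
{\bf (2) Logit-Beta model.} The link is $h=\logit$. The conditional law of $y_t$ is $\mathrm{Beta}(a_t,b_t)$, where $\psi(a_t)-\psi(b_t)=\mu_t$ and $\psi_1(a_t)+\psi_1(b_t)=\sigma_t^2$. By monotonicity these equations determine $(a_t,b_t)$ as a continuous function of $(\mu_t,\sigma_t)$.

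\medskip
A \emph{stationary solution} is a strictly stationary process $(y_t,\varepsilon_t,\sigma_t)_{t\in\mathbb Z}$ that satisfies these relations in its natural filtration. Throughout we assume
\[
\phi(z)\ne0\ \text{ for }|z|\le1,\qquad \alpha(1)>0,\qquad \textstyle\sum_j\beta_j<1 .
\]
The first assumption is also made by \citet{ZXC2022}, and the second says that a GARCH effect is present. The third is necessary for stationarity, since otherwise iteration of $\sigma_t^2\ge\omega+\sum_j\beta_j\sigma_{t-j}^2$ gives $\sigma_t=\infty$.

\subsection{The limit model}

Introduce $U_t$ and $W_t$ by $\phi(L)U_t=\varepsilon_t$ and $\beta(L)W_t=\varepsilon_t^2$. Fix $k\ge\max(q+1,r)$, put $d=k+p+s$, and define the state
\[
X_t=(\varepsilon_t,\dots,\varepsilon_{t-k+1};\ U_{t-k},\dots,U_{t-k-p+1};\ W_{t-k},\dots,W_{t-k-s+1})\in\mathbb R^d .
\]
It is a polynomial function of $(X_{t-1},\varepsilon_t)$. The state space $\vX$ is the closure of the set of states produced from $0$ by finitely many innovations. With $\bar\mu=\phi_0/\phi(1)$ and $\bar\omega=\omega/\beta(1)$, the model becomes a Markov chain on $\vX$ through
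\begin{equation}\label{eq:out}
h(y_t)=\bar\mu+\delta(L)U_t,\qquad \mu_{t+1}=\bar\mu+M(X_t),\qquad \sigma_{t+1}^2=\bar\omega+S(X_t)^2,
\end{equation}
where $M(X_t)=\sum_{j\ge1}(\phi_j+\delta_j)U_{t+1-j}$ and $S(X_t)=(\sum_{j\ge1}\alpha_jW_{t+1-j})^{1/2}$.

For $\lambda>0$, let $\lambda\circ x$ multiply the $\varepsilon$ and $U$ coordinates of $x$ by $\lambda$ and the $W$ coordinates by $\lambda^2$. Let $|x|$ be the maximum of the moduli of the $\varepsilon$ and $U$ coordinates and the square roots of the $W$ coordinates. The functions $|\cdot|$, $M$ and $S$ are homogeneous of degree one under these dilations.

Let $\cE,\cE'$ be independent standard exponential variables. For $-1\le m\le1$ put
\begin{equation}\label{eq:em}
e(m)=w_-(1-\cE)-w_+(1-\cE'),\qquad w_\pm=\tfrac12\big(\sqrt{2-m^2}\pm m\big).
\end{equation}
This variable has mean $0$ and variance $1$. It is Laplace for $m=0$ and centered exponential, up to sign, for $m=\pm1$. Adding fourth cumulants gives
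\begin{equation}\label{eq:kurt}
E\,e(m)^4=9-3(1-m^2)^2 .
\end{equation}
The \emph{limit chain} uses the same state recursion, with innovations $\varepsilon_{t}=S(X_{t-1})\,e_{t}(m_{t})$. Here the $e_t(\cdot)$ are independent copies of \eqref{eq:em}, and
\[
m_t=-1\quad\text{(log-Gamma)},\qquad
m_t=\big[M(X_{t-1})/S(X_{t-1})\big]\quad\text{(logit-Beta)},
\]
where $[\cdot]$ denotes truncation to $[-1,1]$. The choice of $m_t$ is immaterial when $S(X_{t-1})=0$. Write $E^Q_x$ for expectation under the limit chain started at $x$, let $\sS=\{x\in\vX:|x|=1\}$, and define, for $u>0$,
\begin{equation}\label{eq:exponents}
\gamma=\lim_{n\to\infty}\frac1n\sup_{x\in\sS}E^Q_x\log|X_n|,\qquad
\Lambda(u)=\lim_{n\to\infty}\frac1n\log\sup_{x\in\sS}E^Q_x|X_n|^u .
\end{equation}
By subadditivity both limits exist and are infima over $n$. They do not depend on $\omega$ or $\phi_0$.

\subsection{Stationarity and Ergodicity}

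For the log-Gamma model the conditions can be written with i.i.d.\ matrices. Let $\hA_t$ be the square matrix of order $r\vee s$ whose first column has entries $\alpha_i(1-\cE_t)^2+\beta_i$, with ones on the superdiagonal and zeros elsewhere. Put
\[
\gamma_A=\lim_{n\to\infty}\frac1nE\log\|\hA_n\cdots\hA_1\|,\qquad
\Lambda_A(u)=\lim_{n\to\infty}\frac1n\log E\|\hA_n\cdots\hA_1\|^{u/2}.
\]

\begin{theorem}\label{thm:gamma}
The log-Gamma-GARMA-GARCH model has a stationary solution if and only if $\gamma_A<0$. The solution is then unique in law and geometrically $\beta$-mixing. For every $u>0$, it satisfies $E|h(y_t)|^u<\infty$ if and only if $\Lambda_A(u)<0$.
\end{theorem}

The converse statements for the logit-Beta model use the following conditions.
\begin{itemize}
\item[(A1)] The lags $j$ with $\alpha_j+\beta_j>0$ have greatest common divisor one.
\item[(A2)] The polynomials $\phi$ and $\delta$ have no common zero, and no quotient of two distinct zeros of $\phi$ is a root of unity.
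\end{itemize}

\begin{theorem}\label{thm:beta}
The following statements hold for the logit-Beta-GARMA-GARCH model.
\begin{itemize}
\item[(i)] If $\gamma<0$, there is a stationary solution. It is unique in law and geometrically $\beta$-mixing, and $E|h(y_t)|^u<\infty$ whenever $\Lambda(u)<0$.
\item[(ii)] Assume (A1). For every $u>0$, a stationary solution with $E|h(y_t)|^u<\infty$ exists if and only if $\Lambda(u)<0$. If $\gamma>0$, there is no stationary solution.
\item[(iii)] Assume (A1) and (A2). A stationary solution exists if and only if $\gamma<0$.
\end{itemize}
\end{theorem}

The second and fourth moments admit explicit criteria. Define $\chi_j$ and $\Xi\in(0,\infty]$ by
\[
\sum_{j\ge1}\chi_jz^j=\frac{\alpha(z)}{\beta(z)-\alpha(z)},\qquad \Xi=\sum_{j\ge1}\chi_j^2 .
\]
Criteria in terms of $\Xi$ are familiar for i.i.d.\ innovations \citep{GS2002}.

\begin{corollary}\label{cor:four}
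(i) In both models, a stationary solution with $Eh(y_t)^2<\infty$ exists if and only if $\sum_j(\alpha_j+\beta_j)<1$.

(ii) The log-Gamma model has a stationary solution with $Eh(y_t)^4<\infty$ if and only if $8\,\Xi<1$.

(iii) For the logit-Beta model to have such a solution, $8\,\Xi<1$ is sufficient and, under (A1), $5\,\Xi<1$ is necessary. If $p=q=0$, then $5\,\Xi<1$ is sufficient.
\end{corollary}

\begin{rem}[\it Relationship to the earlier condition]
We refer to the May 2021 arXiv version of \citet{ZXC2022}. Let $\bar\hA$ be the companion matrix of $\beta(z)-\alpha(z)$, let $\bm\alpha$ be the vector of the $\alpha_i$, and let $\bb=(1,0,\dots,0)'$. Their condition is that $\|\hB_n\|<1$ for some $n$, where $\hB_0=I$ and $\hB_n=\bar\hA'\hB_{n-1}\bar\hA+5(\hB_{n-1})_{11}\bm\alpha\bm\alpha'$. This recursion preserves the positive semidefinite order, so the condition means that $\hB_n$ decays exponentially. Since $\bm\alpha'\bar\hA^{j-1}\bb=\chi_j$, we have
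\[
(\hB_n)_{11}=\|\bar\hA^n\bb\|^2+5\sum_{j=1}^n\chi_j^2(\hB_{n-j})_{11},
\]
and the condition is equivalent to $5\,\Xi<1$.

By Corollary~\ref{cor:four} it does imply stationarity, but it does not imply a finite fourth moment. Section 3 gives counterexamples for both models. The discrepancy arises from the expression $\psi_3(a_t)-\psi_1(a_t)^2$ used there for the conditional variance of $\varepsilon_t^2$ in the log-Gamma model, and from its logit-Beta analogue. The polygamma value $\psi_3(a_t)$ is the fourth cumulant, so the variance is $\psi_3(a_t)+2\psi_1(a_t)^2$, which is asymptotic to $8\sigma_t^4$ for large $\sigma_t$.
\end{rem}

\begin{rem}[\it The conditions (A1) and (A2)]
Condition (A1) holds whenever $\alpha_1+\beta_1>0$. Condition (A2) holds for every coprime pair $(\phi,\delta)$ with $p\le1$, and for any orders it fails only on a Lebesgue null set. It is used only when $\gamma=0$. Even without (A2), part (ii) shows that at $\gamma=0$ no stationary solution has a finite moment of positive order.
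\end{rem}

\section{Examples}

\subsection{Log-Gamma-GARMA($p,q$)-GARCH(1,1) model}

By Theorem~\ref{thm:gamma}, the conditions for stationarity and for a finite $u$th moment are, respectively,
\[
E\log\{\beta_1+\alpha_1(1-\cE)^2\}<0\qquad\text{and}\qquad E\{\beta_1+\alpha_1(1-\cE)^2\}^{u/2}<1 .
\]
The first holds in the integrated case $\alpha_1+\beta_1=1$, by Jensen's inequality. For $u=4$ the second reads $(\alpha_1+\beta_1)^2+8\alpha_1^2<1$.

Take $\beta_1=0$. Since $E\log|1-\cE|=-\mathrm{Ei}(1)/e$, where $\mathrm{Ei}$ is the exponential integral, the stationarity region is $\alpha_1<\exp\{2\,\mathrm{Ei}(1)/e\}\approx4.03$. The earlier condition is $\alpha_1<6^{-1/2}\approx0.408$. The fourth moment is finite only for $\alpha_1<1/3$, so $\alpha_1=0.4$ is a counterexample to the earlier fourth-moment claim.

\subsection{Logit-Beta-GARMA(0,1)-GARCH(1,0) model}

Here $M(X_t)=\delta_1\varepsilon_t$ and $S(X_t)=\sqrt{\alpha_1}|\varepsilon_t|$. Thus $|m_t|$ is the constant $m_0=\min(1,|\delta_1|/\sqrt{\alpha_1})$, and $|\varepsilon_t|$ is a product of i.i.d.\ factors in the limit chain. A stationary solution exists if and only if $E\log\{\alpha_1e(m_0)^2\}<0$. Its fourth moment is finite if and only if
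\[
\alpha_1^2\{9-3(1-m_0^2)^2\}<1 .
\]
Both constants in Corollary~\ref{cor:four}(iii) are therefore best possible, and $(\alpha_1,\delta_1)=(0.4,0.7)$ is a counterexample to the earlier fourth-moment claim.

The moving average coefficient also affects stationarity, in contrast with the classical ARMA-GARCH model. The bound on $\alpha_1$ is $2\exp\{-2\psi(1)\}\approx6.34$ for $m_0=0$, and about $4.03$ for $m_0=1$.

\subsection{Published parameter values}

The logit-Beta simulation of \citet{ZXC2022} has $\alpha_1=\beta_1=0.45$, so $\Xi\approx1.07$. Their maximum likelihood fit to the U.S.\ saving rate has $\alpha_1=0.7058$ and $\beta_1=0.2397$, so $\Xi\approx4.70$. Neither is covered by the earlier theorems. By our results both define unique, geometrically mixing stationary processes, for which $\logit(y_t)$ has finite variance and infinite fourth moment.

\section{Concluding remarks}

Stationarity and moments of the two models are governed by the behavior of the conditional distribution at high volatility. In the log-Gamma model this leads to the classical GARCH conditions with centered exponential innovations. In the logit-Beta model the mean equation enters as well, through the skewness of the limiting innovation.

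Two nongeneric logit-Beta cases are not settled here. One is the necessity of our conditions when (A1) fails. The other is the possible existence of a solution with no finite moments when $\gamma=0$ and (A2) fails, as it does for purely seasonal autoregressions. We have not treated the skew Student-$t$ specification of \citet{ZXC2022}.

\appendix
\section{Appendix}

Section A.1 compares the model with its limit, and Section A.2 proves sufficiency. Section A.3 constructs regeneration times for the limit chain. These are used in Sections A.4 and A.5 to prove necessity, first for moments and then for stationarity. Section A.6 assembles the theorems.

\subsection{Preliminaries}

Let $P$ and $Q$ be the transition kernels of the model chain and the limit chain, with expectations $E_x$ and $E_x^Q$. In either chain $e_t$ denotes the standardized innovation, so $|\varepsilon_t|\ge S(X_{t-1})|e_t|$. Positive constants $c,C$ may change from line to line and may depend on the parameters and on $u$. The first unit vector of any dimension is $\bb$, and $\Phi,\Psi$ are the companion matrices of $\phi,\beta$.

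Let $F$ be the state update with zero innovation. Each innovation contributes separately to the state, so if $X_0=x$ then
\begin{equation}\label{eq:add}
X_n=F^nx+H_n(\varepsilon_1,\dots,\varepsilon_n),
\end{equation}
where $H_n$ is a polynomial map not depending on $x$. The ratio $|F^nx|/|x|$ decays exponentially, uniformly in $x$. We choose $\varrho<1$ close to one and replace $|x|$ by the equivalent continuous gauge $\sup_{n\ge0}\varrho^{-n}|F^nx|$. This leaves \eqref{eq:exponents} unchanged and gives
\begin{equation}\label{eq:upper}
|X_t|\le\varrho|X_{t-1}|+C|\varepsilon_t|,\qquad
|X_t|^u\le C\varrho^{ut/2}|x|^u+C\sum_{j=1}^t\varrho^{u(t-j)/2}|\varepsilon_j|^u .
\end{equation}
Since $S\le C|\cdot|$, it follows that
\begin{equation}\label{eq:crit}
\Lambda(u)<0\iff \sup_{x\in\sS}E_x^QS(X_n)^u\ \text{ decays exponentially in }n.
\end{equation}

We also need lower bounds. With $g(z)=\sum_jg_jz^j=\alpha(z)/\beta(z)$,
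\begin{equation}\label{eq:arch}
S(X_t)^2=S(F^tx)^2+\sum_{j=1}^tg_{t+1-j}\varepsilon_j^2 .
\end{equation}
Let $b(x)$ be the least modulus of the $k$ innovation coordinates of $x$, and let $\cR=\{x:b(x)>0\}$. Put $\underline e_t=c_*\min(|e_t|,1)$, with $c_*<1$ sufficiently small. Iterating $S(X_t)\ge\sqrt{\alpha_i}|\varepsilon_{t+1-i}|$ for one $i$ with $\alpha_i>0$ gives
\begin{equation}\label{eq:low1}
S(X_t)\ge c_*b(x)\,\underline e_1\cdots\underline e_t,\qquad t\ge0 .
\end{equation}
We have $g_i\ge\alpha_i$ and $g_{i+j}\ge\alpha_i\beta_j$. Hence, under (A1), every large integer is a sum of elements of a fixed finite subset of $\{j:g_j>0\}$. Iterating \eqref{eq:arch} along such a sum shows that, for some $n_1$,
\begin{equation}\label{eq:low2}
S(X_t)\ge c_*|\varepsilon_j|\,\underline e_{j+1}\cdots\underline e_t,\qquad t\ge j+n_1 .
\end{equation}
In particular, under (A1), $\varepsilon_j\ne0$ implies $X_t\in\cR$ almost surely for $t\ge j+n_1+k$.

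The density of $e(m)$ is
\begin{equation}\label{eq:dens}
(w_++w_-)^{-1}\exp\{-(z+m)^+/w_+-(z+m)^-/w_-\},
\end{equation}
read as zero off the open supporting half-line when $|m|=1$. It is lower semicontinuous in $(m,z)$. It is bounded below for $|z|\le1/2$, uniformly in $m$, and on bounded subsets of $(-\infty,0]$, uniformly in $m\le0$.

\begin{lemma}\label{lem:innov}
(i) In both chains, $e_t$ has a conditional density bounded by $1$, and the conditional probability of $|e_t|>z$ is at most $\exp(1-z)$.

(ii) The first innovations of the two chains started at $x$ can be coupled so that their expected distance is at most $C$, uniformly in $x$.

(iii) $\|P(x,\cdot)-Q(x,\cdot)\|_{TV}\le CS(x)^{-1/2}$.
\end{lemma}

\begin{proof}
The log-Gamma and logit-Beta densities and \eqref{eq:dens} are log-concave. Every log-concave density on $\mathbb R$ with mean $0$ and variance $1$ obeys the bounds in (i) \citep[Lemmas 5.5 and 5.7]{LV2007}.

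For (ii), let $G_a\sim\mathrm{Gam}(a,1)$. The identity in law $\log G_a=\log G_{a+1}-\cE/a$, with independent terms, gives
\[
\log G_a-\psi(a)=(1-\cE)/a+R_a,\qquad ER_a^2=\psi_1(a+1)=\psi_1(a)-a^{-2}<2 .
\]
In the log-Gamma model, therefore, $0\le\sigma-1/a\le2$. Since $|\sigma-S(x)|\le\bar\omega^{1/2}$, (ii) follows.

For the logit-Beta model put $\xi(\mu,\sigma)=\sigma e([\mu/\sigma])$. On the convex cone $|\mu|\le\sigma$, the coefficients $(\sqrt{2\sigma^2-\mu^2}\pm\mu)/2$ of $\xi$ are Lipschitz. Truncation of $\mu$ to $[-\sigma,\sigma]$ is Lipschitz as well. Hence $\xi$ is a Lipschitz map from $\mathbb R\times[0,\infty)$ to $L^2$.

The logit of a $\mathrm{Beta}(a,b)$ variable is $\log G_a-\log G_b'$, with independent terms. So the innovation is within $L^2$ distance $2$ of $\xi(\mu',\sigma')$, where
\[
\mu'=b^{-1}-a^{-1},\qquad \sigma'=(a^{-2}+b^{-2})^{1/2}\in[\sigma-2,\sigma].
\]
Let $\mu^*$ be $\mu$ truncated to $[-\sigma,\sigma]$. We claim $|\mu^*-\mu'|\le4$. By symmetry assume $a\ge b$. Then $\mu=\mu'+\psi(a+1)-\psi(b+1)\ge\mu'\ge0$, so $\mu^*\ge\mu'$. If $a\le1$, then $\mu^*\le\mu\le\mu'+\psi(2)-\psi(1)=\mu'+1$. If $a>1$, then $\mu^*\le\sigma\le a^{-1}+b^{-1}+2\le\mu'+4$. This proves the claim. Since $\xi(\mu^*,\sigma)=\xi(\mu,\sigma)$, and $(\mu,\sigma)$ is at bounded distance from $(M(x),S(x))$, we obtain (ii).

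Part (iii) follows by smoothing, as in \citet{MM2014}. The two innovation densities $f_1,f_2$ are unimodal and bounded by $1/S(x)$, so each has variation at most $2/S(x)$. If $\kappa_w$ is the uniform density on $[0,w]$, then $\|f_i-f_i*\kappa_w\|_1\le2w/S(x)$. By (ii), $\|(f_1-f_2)*\kappa_w\|_1\le C/w$. Take $w=S(x)^{1/2}$.
\end{proof}

The Lipschitz property also shows that, for fixed exponential variables, the limit chain is a continuous function of its starting point.

\begin{lemma}\label{lem:smooth}
(i) The map $x\mapsto P^d(x,\cdot)$ is continuous in total variation on $\vX$. So is $x\mapsto Q^d(x,\cdot)$ on $\cR$, where also $Q^d(x,\cdot)\ll P^d(x,\cdot)$.

(ii) For $x$ in a neighborhood of any $x^0\in\vX$, $P^d(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on a fixed ball. The same holds for $Q^d$ if $x^0\in\cR$, with a ball whose closure lies in $\cR$.

(iii) The kernel $P$ is irreducible and aperiodic, and bounded sets are small for $P$ and its powers. If $\pi$ is an invariant probability, then $\pi$ has support $\vX$, $P^d(x,\cdot)\ll\pi$ for every $x$, and dilations preserve $\pi$-null sets.
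\end{lemma}

\begin{proof}
The first $k$ coordinates of $H_d$ are its last $k$ arguments. The others depend on $\varepsilon_1,\dots,\varepsilon_{p+s}$, with partial derivatives $(\Phi^{p+s-j}\bb,\,2\varepsilon_j\Psi^{p+s-j}\bb)$. These vectors are linearly independent when $\varepsilon_j=1$ for $j\le s$ and $\varepsilon_j=0$ otherwise, because $\bb$ is cyclic for companion matrices and $\Psi$ is invertible. The Jacobian of $H_d$ is thus a nonzero polynomial, and $H_d$ maps absolutely continuous laws to absolutely continuous laws.

Under $P$, the joint density of $(\varepsilon_1,\dots,\varepsilon_d)$ is positive and continuous in $x$. Under $Q$ it exists for $x\in\cR$ by \eqref{eq:low1}, and it is lower semicontinuous in $x$. In both cases Scheff\'e's argument gives continuity in $L^1$. Part (i) now follows from \eqref{eq:add} and the continuity of translation in $L^1$.

For (ii), apply the inverse function theorem at a regular point of $H_d$ near which the joint density is bounded below. Under $Q$, choose this point with $0<|\varepsilon_t|<S(X_{t-1})/2$ for $t\le d$.

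From a bounded set, any sufficiently long run of small innovations leads to a given neighborhood of $0$, with probability bounded below. With (ii) this proves irreducibility, aperiodicity and smallness. Appending a suitable finite sequence of innovations leads to any nonempty open subset of $\vX$, so $\pi$ has full support. By (i), $\pi(A)=0$ if and only if $P^d(x,A)=0$ for all $x$. This means that $\{\varepsilon:F^dx+H_d(\varepsilon)\in A\}$ is Lebesgue null for all $x$, a property preserved by dilations.
\end{proof}

\begin{lemma}\label{lem:sol}
Stationary solutions correspond, through \eqref{eq:out}, to invariant probabilities $\pi$ of $P$. For $u>0$, the quantities $E|h(y_t)|^u$, $E\sigma_t^u$ and $\int|x|^u\pi(dx)$ are finite or infinite together.
\end{lemma}

\begin{proof}
A stationary chain clearly gives a solution. Conversely, take a stationary solution and $i$ with $\alpha_i>0$. Then $\log\sigma_t-\log\sigma_{t-i}\ge\frac12\log\alpha_i+\log|e_{t-i}|$, and the right side is integrable. By the ergodic theorem, $(\log\sigma_t-\log\sigma_{t-ij})/j$ converges almost surely in $(-\infty,\infty]$. By stationarity it tends to $0$ in probability. Together with Lemma~\ref{lem:innov}(i), this gives $\log^+|\varepsilon_{-j}|=o(j)$ almost surely.

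Hence the series $U_t=\phi(L)^{-1}\varepsilon_t$ and $W_t=\beta(L)^{-1}\varepsilon_t^2$ converge and define a stationary sequence $X_t\in\vX$. The differences $h(y_t)-\bar\mu-\delta(L)U_t$ and $\sigma_t^2-\bar\omega-\alpha(L)W_t$ are stationary solutions of stable homogeneous linear recursions, so they vanish. Thus $X_t$ is a Markov chain with kernel $P$.

The conditional density of $h(y_t)$ is at most $1/\sigma_t$, so $E\sigma_t^u\le CE|h(y_t)|^u$. The series representation gives $E|X_t|^u\le CE|\varepsilon_t|^u\le CE\sigma_t^u$. Finally $|h(y_t)|\le C(1+|X_t|)$.
\end{proof}

\subsection{Sufficiency}

We use the following form of Theorems 15.0.1 and 16.0.1 of \citet{MT2009}. Suppose that an irreducible aperiodic kernel $P$ satisfies $P\mathcal V\le\theta\mathcal V+C$, where $\theta<1$ and $\mathcal V\ge1$ is finite with small sublevel sets. Then $P$ has a unique invariant probability $\pi$, $\mathcal V$ is $\pi$-integrable, and $\|P^t(x,\cdot)-\pi\|_{TV}\le C\mathcal V(x)\exp(-ct)$.

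\begin{lemma}\label{lem:suff}
(i) $\gamma<0$ if and only if $\Lambda(u)<0$ for some $u>0$.

(ii) If $\theta>\exp\Lambda(u)$, there are $n$ and $R\ge1$ such that $E_x|X_n|^u\le\theta^n|x|^u$ for $|x|>R$.

(iii) If $\Lambda(u)<0$, there is a stationary solution, unique in law and geometrically $\beta$-mixing, with $E|h(y_t)|^u<\infty$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Lambda(u)\ge u\gamma$. If $\gamma<0$, choose $n$ with $E_x^Q\log|X_n|<0$ on $\sS$. As $u\downarrow0$, the continuous functions $(E_x^Q|X_n|^u-1)/u$ decrease to $E_x^Q\log|X_n|$. By compactness one of them is negative throughout $\sS$. This proves (i).

Let $x_j\to x$ and $\lambda_j\to\infty$, and start the model chain at $\lambda_j\circ x_j$. By Lemma~\ref{lem:innov}(ii), the law of $\lambda_j^{-1}\circ X_1$ converges weakly to $Q(x,\cdot)$. By induction, that of $\lambda_j^{-1}\circ X_n$ converges to $Q^n(x,\cdot)$. All moments of these laws are bounded in $j$, so the $u$th moments converge. By compactness, $\lambda^{-u}E_{\lambda\circ x}|X_n|^u\to E_x^Q|X_n|^u$ uniformly on $\sS$, which proves (ii).

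For (iii), take $\theta<1$ in (ii) and apply the quoted theorem to $P^n$ with $\mathcal V=1+|\cdot|^u$. By uniqueness the invariant probability of $P^n$ is invariant for $P$. Lemma~\ref{lem:sol} completes the proof.
\end{proof}

\subsection{Regeneration of the limit chain}

Condition (A1) is assumed in Sections A.3 to A.5. Let $\cG=\{x\ne0:S(x)\ge c_0|x|\}$. By \eqref{eq:upper}, we may take $c_0$ so small that
\begin{equation}\label{eq:contract}
E_x^Q|X_1|\le\varrho_1|x|\quad\text{for }x\notin\cG,\qquad \varrho_1=(1+\varrho)/2 .
\end{equation}

We first show that there are $n_0\ge1$, $c_1\in(0,1)$ and a bounded open set $O\subset\mathbb R^d$ with closure in $\cR$ such that the uniform law $\nu$ on $O$ satisfies
\begin{equation}\label{eq:minor}
Q^{n_0}(x,\cdot)\ge c_1\nu,\qquad x\in\cG\cap\sS ,
\end{equation}
where in the logit-Beta model we also require $M(x)\le0$. Started at $x^*=-\bb$, the limit chain is in $\cR$ after $n_1+k$ steps. By continuity and Lemma~\ref{lem:smooth}(ii), $Q^{n_1+k+d}$ dominates a multiple of Lebesgue measure on a ball, uniformly over a neighborhood of $x^*$. If $N$ is large and $\varepsilon_1\in[-N-1,-N]$, then $N^{-1}\circ X_1$ lies in that neighborhood for every $X_0\in\sS$. By \eqref{eq:dens}, the probability of such an innovation is bounded below for the points $x$ in question. This proves \eqref{eq:minor}, with $O$ the dilation of the ball by $N$.

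The logit-Beta limit chain is symmetric under a change of sign of all $\varepsilon$ and $U$ coordinates. So for $M(x)>0$, \eqref{eq:minor} holds with the mirror image of $\nu$. All cycle variables below are unaffected by this reflection, and we do not distinguish $O$ from its mirror image.

We now use the splitting of \citet{Nummelin1978}. Wait until the chain is at some $x\in\cG$, and then make an \emph{attempt} lasting $n_0$ steps. Declare it successful with probability equal to the density of $c_1(|x|\circ\nu)$ with respect to $Q^{n_0}(x,\cdot)$, evaluated at the endpoint. After a failure, resume waiting. Let $T$ be the time at which the first successful attempt ends. Put $\Delta=\log|X_{T-n_0}|$, with $\Delta=-\infty$ if $T=\infty$.

Then $T$ is a stopping time of a filtration for which the chain is Markov. On $\{T<\infty\}$ we have $X_T=\exp(\Delta)\circ Y$, where $Y\sim\nu$ is independent of $(\Delta,T)$. Restarting from $Y$ gives cycles with variables $(\Delta_j,T_j)$. They are i.i.d.\ for $j\ge2$, and for $j\ge1$ if $X_0\sim\nu$. Expectations of cycle variables without a subscript refer to $X_0\sim\nu$.

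Under $\nu$, $|X_0|$ has a conditional density given the direction $|X_0|^{-1}\circ X_0$. The law of $(\Delta-\log|X_0|,T)$ given $X_0$ depends only on this direction. Hence, for every real $a$, the variable $\Delta-aT$ has no finite atom.

\begin{lemma}\label{lem:regen}
(i) For all small $u>0$,
\[
E_x^Q[|X_n|^u;T>n]\le C\varrho_1^{un}|x|^u,\qquad
E_x^Q[\exp(u\Delta)\varrho_1^{-uT/2};T<\infty]\le C|x|^u .
\]
(ii) If $\gamma\ge0$, then $T$ and $\Delta$ are integrable, $E\Delta\ge\gamma\,ET$, and $\Lambda(u)>0$ for all $u>0$.
\end{lemma}

\begin{proof}
For $x\in\cG$ and small $u$, H\"older's inequality gives
\[
E_x^Q[|X_{n_0}|^u;\text{ failure}]\le(1-c_1)^{1-u}C^u|x|^u\le\varrho_1^{un_0}|x|^u .
\]
With \eqref{eq:contract}, this shows that $\varrho_1^{-ut}|X_t|^u1\{T>t\}$ is a supermartingale along the times that are not strictly inside an attempt. Stopping at the first such time in $(n-n_0,n]$ gives the first bound in (i). Summing over the possible values of $T-n_0$ gives the second.

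Let $\gamma\ge0$. By (i), $\Delta-\gamma T$ has an integrable positive part. Suppose its mean is negative, possibly $-\infty$. Then $E\exp\{u(\Delta-\gamma T)\}<1$ for some small $u$. By dominated convergence there is $a\in(\frac12\log\varrho_1,\gamma)$ with
\[
\theta:=E[\exp\{u(\Delta-aT)\};T<\infty]<1 .
\]
Decomposing at the last regeneration up to time $n$ and using (i), we obtain $\exp(-uan)E_x^Q|X_n|^u\le C\sum_{j\ge0}\theta^j$ on $\sS$. Thus $\gamma\le\Lambda(u)/u\le a$, a contradiction.

So $E(\Delta-\gamma T)\ge0$, and in particular $T<\infty$ almost surely. By (i), $\Delta+cT$ has an integrable positive part for some $c>0$. Subtracting $\Delta-\gamma T$ shows that $T$ is integrable, and then so is $\Delta$.

Finally, $\Delta$ is nondegenerate with $E\Delta\ge0$, so $E\exp(u\Delta)>1$ for every $u>0$. Hence $E\exp(u\Delta-\iota T)>1$ for some $\iota>0$. Summing over regeneration times gives $\sum_n\exp(-\iota n)E_\nu^Q|X_n|^u=\infty$, and so $\Lambda(u)\ge\iota$.
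\end{proof}

\subsection{Necessity of the moment condition}

\begin{lemma}\label{lem:mom}
If $P$ has an invariant probability $\pi$ with $\int|x|^u\pi(dx)<\infty$, then $\Lambda(u)<0$.
\end{lemma}

\begin{proof}
Suppose that $\theta:=\exp\Lambda(u)\ge1$. We first note that
\begin{equation}\label{eq:strict}
\Lambda(v)<\Lambda(u),\qquad 0<v<u .
\end{equation}
Indeed, $\Lambda$ is convex and $\Lambda(v)/v$ is nondecreasing, which settles the case $\Lambda(u)>0$. If $\Lambda(u)=0$, then $\gamma<0$ by Lemma~\ref{lem:regen}(ii). So $\Lambda$ is negative near $0$, and by convexity on all of $(0,u)$.

\smallskip\noindent{\it Step 1: a subharmonic function.}
We use the resolvent construction familiar from Krein--Rutman theory. For $\theta_j\downarrow\theta$ let
\[
\tilde f_j=\sum_{n\ge0}\theta_j^{-n}Q^n|\cdot|^u,\qquad K_j=\sup_\sS\tilde f_j,\qquad f_j=\tilde f_j/K_j .
\]
These functions are homogeneous of degree $u$, and $Q\tilde f_j=\theta_j(\tilde f_j-|\cdot|^u)\le\theta_j(1-1/K_j)\tilde f_j$. Iteration gives $\theta\le\theta_j(1-1/K_j)$, so $K_j\to\infty$. Consequently
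\begin{equation}\label{eq:approx}
Qf_j\ge\theta f_j-o(1)|\cdot|^u,\qquad \sup_\sS f_j=1 .
\end{equation}
By the reverse Fatou lemma, $f=\limsup_jf_j$ satisfies $Qf\ge\theta f$ and $0\le f\le|\cdot|^u$.

\smallskip\noindent{\it Step 2: $f=0$ $\pi$-almost everywhere.}
By Lemma~\ref{lem:innov}(i), the conditional mean of $\underline e_t^{-\eta}$ is at most a constant $\kappa_\eta$, with $\kappa_\eta\to1$ as $\eta\downarrow0$. Fix $0<\eta<\min(u,1/4)$ with $\varrho_2:=\varrho^{u/2}\kappa_\eta<1$, and let $v=u-\eta$. Lemma~\ref{lem:innov}(iii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:err}
Pf(x)\ge\theta f(x)-C|x|^uS(x)^{-\eta},\qquad |x|\ge1 .
\end{equation}
By \eqref{eq:strict} and Lemma~\ref{lem:suff}(ii), there are $\theta'<\theta$ and $R\ge1$ such that $\tau=\inf\{t\ge0:|X_t|\le R\}$ satisfies
\begin{equation}\label{eq:killed}
E_x[|X_t|^v;\tau>t]\le C\theta'^{\,t}|x|^v .
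\end{equation}
Let $x\in\cR$ and $t'=(t-n_1)^+$. On $\{\tau>t\}$, \eqref{eq:upper} gives
\[
|X_t|^u\le C\prod_{t'<i\le t}(1+|e_i|)^u\Big(\varrho^{ut/2}|x|^u+\sum_{j=1}^{t'}\varrho^{u(t-j)/2}|\varepsilon_j|^u\Big).
\]
Multiply by $S(X_t)^{-\eta}$. Bound this factor by \eqref{eq:low1} in the first term and by \eqref{eq:low2} in the $j$th term of the sum. Successive conditioning and \eqref{eq:killed} yield
\[
E_x[|X_t|^uS(X_t)^{-\eta};\tau>t]\le C\varrho_2^t|x|^ub(x)^{-\eta}+C\sum_{j=1}^t\varrho_2^{t-j}\theta'^{\,j}|x|^v .
\]
After multiplication by $\theta^{-t}$, the sum over $t$ is at most $C|x|^ub(x)^{-\eta}$. Applying \eqref{eq:err} to $\theta^{-t}f(X_t)$ up to time $n\wedge\tau$ therefore gives
\[
f(x)\le R^u+C|x|^ub(x)^{-\eta}+E_x[|X_n|^u;\tau>n].
\]
The stationary chain is ergodic and $\pi$ has full support, so $\tau<\infty$ almost surely under $\pi$. The variables $|X_n|^u$ are identically distributed and integrable under $\pi$. Hence the last term tends to $0$ in $L^1(\pi)$, and
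\[
f(x)\le R^u+C|x|^ub(x)^{-\eta}\qquad\text{for $\pi$-almost every }x .
\]
Since $\pi(\cR)=1$ and dilations preserve null sets, almost every $x$ lies in $\cR$ and satisfies this inequality at $\lambda\circ x$ for all integers $\lambda\ge1$. Thus $\lambda^uf(x)\le R^u+C\lambda^{u-\eta}|x|^ub(x)^{-\eta}$, which forces $f(x)=0$.

\smallskip\noindent{\it Step 3: contradiction.}
Choose $x_j\in\sS$ with $f_j(x_j)\to1$, and pass to a subsequence with $x_j\to x$. By \eqref{eq:approx}, $\liminf_jQ^nf_j(x_j)\ge1$ for each fixed $n$. Take $n=n'+n_1+k+d$ with $n'$ large.

If $S(F^tx)=0$ for all $t<n'$, then $X_{n'}=F^{n'}x$ in the limit chain. Hence
\[
\limsup_jQ^nf_j(x_j)\le E_x^Q|X_n|^u\le C\varrho^{un'}<1,
\]
a contradiction.

Otherwise a nonzero innovation occurs by time $n'$, so $X_{n-d}\in\cR$ almost surely. By Step 2, $f_j\to0$ $\pi$-almost everywhere. Lemma~\ref{lem:smooth}(i) and (iii) and uniform integrability then give $Q^df_j(z_j)\to0$ whenever $z_j\to z\in\cR$. Run the limit chains from all $x_j$ on the same exponential variables. Their states at time $n-d$ converge, and their gauges are bounded by $\prod_{t\le n}C(1+\cE_t+\cE_t')$. Dominated convergence gives $Q^nf_j(x_j)\to0$, again a contradiction.
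\end{proof}

\subsection{Necessity of the stationarity condition}

The following \emph{doubling scheme} is used twice. A driftless Brownian motion with positive variance, started at $1$, reaches $2$ before $1/2$ with probability $1/3$. Choose $0<K_0<K_1$ such that it does so at a time in $(K_0,K_1)$ with probability above $0.31$.

Consider a real process, called the level, that obeys the invariance principle with this limit, uniformly in its starting conditions. A stage begun at level $\ell$ \emph{succeeds} if the level first reaches $[2\ell,\infty)$ after between $K_0\ell^2$ and $K_1\ell^2$ steps, without having dropped below $\ell/2$. The next stage begins there. If the first level $\ell$ is large, each stage succeeds with conditional probability at least $0.3$. This remains true if we add requirements whose probability tends to one with the level. The total duration of the initial run of successful stages then has expectation at least
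\begin{equation}\label{eq:double}
\sup_{i\ge0}\ 0.3^{\,i+1}K_04^i\ell^2=\infty .
\end{equation}

\begin{lemma}\label{lem:tail}
Suppose that $p=0$, or that the model is logit-Beta, (A2) holds and $\gamma\ge0$. If $c_0$ is small enough, then $T$ has an exponentially decaying tail, uniformly over starting points in $O$.
\end{lemma}

\begin{proof}
The whole proof concerns limit chains.

\smallskip\noindent{\it Step 1: the size of the volatility.}
Put $V(x)^2=\sum_{j\ge0}S(F^jx)^2$ and $V_t=V(X_t)$. By \eqref{eq:arch}, $V_t^2=V_{t-1}^2-S(X_{t-1})^2+g(1)\varepsilon_t^2$. Since $S\le V$, for $V_0>0$ we get
\begin{equation}\label{eq:V}
\min\{1,g(1)e_t^2\}\le V_t^2/V_{t-1}^2\le\max\{1,g(1)e_t^2\}.
\end{equation}
So the increments of $\log V_t$ have a uniformly bounded conditional exponential moment. Also $|\varepsilon_t|\le W_t^{1/2}\le CV_t$. Moreover $V(x)\le C\max_{j<d}S(F^jx)$, because $\beta(L)$ annihilates the sequence $S(F^jx)^2$ for $j\ge r\vee s$.

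Let $\bU_t=(U_t,\dots,U_{t-p+1})'$, so that $\bU_t=\Phi\bU_{t-1}+\varepsilon_t\bb$. Put $D_t=\|\bU_t\|/V_t$, with $D_t=0$ if $p=0$. Suppose that $D_0\le K$ and that $1/4\le|e_t|\le1/2$ for $t\le2d$, an event whose probability is bounded below. Then $V_t$ is comparable to $V_0$ for $t\le2d$, and $|X_t|\le C(1+K)V_0$ for $d\le t\le2d$. For some $t\in[d,2d)$ we have $S(X_t)\ge S(F^{t-d}X_d)\ge cV_0$. Hence, for each $K$ and all sufficiently small $c_0$,
\begin{equation}\label{eq:visit}
\text{if $D_0\le K$, the chain visits $\cG$ within $2d$ steps with probability at least $c$.}
\end{equation}
Each attempt succeeds with probability $c_1$. This proves the lemma for $p=0$, even uniformly over all starting points with $V>0$.

\smallskip\noindent{\it Step 2: a reference chain.}
Now let $p\ge1$. Let $\tilde X$ be the log-Gamma limit chain with the same $\alpha,\beta,k$ and no $U$ coordinates, and mark its variables with a tilde. By Step 1 and \eqref{eq:V}, its cycle lengths and the oscillations of $\log\tilde V$ within cycles have uniformly exponential tails. Put $\gamma_0=E\tilde\Delta/E\tilde T$. Donsker's theorem for the cycles shows that
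\[
\log\tilde V_t-\log\tilde V_0-\gamma_0t
\]
obeys the invariance principle, uniformly over starting points with $\tilde V_0>0$. The limiting variance $E(\tilde\Delta-\gamma_0\tilde T)^2/E\tilde T$ is positive because $\tilde\Delta-\gamma_0\tilde T$ has no atom. By uniform integrability, $t^{-1}E\log(\tilde V_t/\tilde V_0)\to\gamma_0$ uniformly as well.

When $|M|\ge S$, the logit-Beta innovation has the law of $\sgn(M)S(\cE-1)$. During a run of such steps, $V$ therefore evolves as $\tilde V$ does.

Since $\Phi$ is invertible, there is a vector $\bc$ such that
\begin{equation}\label{eq:M}
|M(X_t)-\bc'\bU_t|\le C\sum_{0\le j<q}|\varepsilon_{t-j}| .
\end{equation}
Here $\bc'\Phi^t\bU=\delta(L)z_{t+1}$, where $(z_t)_{t\in\mathbb Z}$ solves $\phi(L)z=0$ with $(z_0,\dots,z_{1-p})'=\bU$. As $\phi$ and $\delta$ are coprime, $t\mapsto\bc'\Phi^t\bU$ is a nonzero exponential polynomial of order at most $p$ whenever $\bU\ne0$. Let $\rho\in(0,1)$ be the spectral radius of $\Phi$.

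\smallskip\noindent{\it Step 3: the case $\gamma_0>\log\rho$.}
By (A2), distinct eigenvalues of $\Phi$ have distinct $j$th powers for every $j\ge1$. So for $\bU\ne0$, the restriction of $\bc'\Phi^t\bU$ to an infinite arithmetic progression is again a nonzero exponential polynomial of order at most $p$. It cannot vanish at $p$ consecutive terms. By compactness, for each $n$ there is $\iota_n>0$ such that
\[
\mathcal Z=\{0\le t\le n:|\bc'\Phi^t\bU_0|<\iota_n\|\bU_0\|\}
\]
contains no $p$-term arithmetic progression, whatever $\bU_0$ is. By the theorem of \citet{Sz1975}, the largest subset of $\{0,\dots,n\}$ with this property has $o(n)$ elements.

Normalize $V_0=1$, fix $n$, and let $D_0\to\infty$. For $1\le t\le n$, the variables $\varepsilon_t$, $S(X_t)$ and $\bU_t-\Phi^t\bU_0$ have bounded moments. By \eqref{eq:M}, with probability tending to one, $|M(X_t)|\ge S(X_t)$ for all $t\in[q,n]\setminus\mathcal Z$. These deterministic times form $o(n)$ runs and omit $o(n)$ times. Apply Step 2 on each run and \eqref{eq:V} at the omitted times. This gives
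\[
\liminf_{D_0\to\infty}E^Q\log V_n\ge n\gamma_0-o(n).
\]
We have $D_n\le D_0\exp(\Gamma)$, where
\[
\Gamma=\log\big(\|\Phi^n\|+\|\bU_n-\Phi^n\bU_0\|/D_0\big)-\log V_n .
\]
Since $\gamma_0>\log\rho$, we can fix $n$ such that $E^Q\Gamma\le-1$ for all large $D_0$. Also $|\Gamma|$ has a uniformly bounded exponential moment. So for some small $\eta>0$ and $\theta<1$, and all starting points with $V_0>0$,
\[
E^QD_n^\eta\le\theta D_0^\eta+C,\qquad E^QD_1^\eta\le C(1+D_0^\eta).
\]
This geometric drift and \eqref{eq:visit}, with $K$ large, show that the hitting time of $\cG$ has an exponential moment bounded by $C(1+D_0^\eta)$. The ratio $D$ is bounded on $O\cup\cG$, so $D^\eta$ has bounded conditional mean at the end of a failed attempt. Thus $T$ is a sum of a geometric number of terms with uniformly exponential conditional tails. This proves the assertion.

\smallskip\noindent{\it Step 4: the case $\gamma_0\le\log\rho$ is impossible.}
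By Lemma~\ref{lem:regen}, $ET<\infty$. Every cycle contains a visit to $\cG$. So for $X_0\sim\nu$ and any $t_0$, the first visit to $\cG$ at or after time $t_0$ has finite mean. We contradict this for large $t_0$. Constants in this step do not depend on $t_0$.

Let $\Pi$ be the real spectral projection of $\Phi$ for the eigenvalues of modulus $\rho$. Choose $\rho_1\in(0,\rho)$ such that
\[
\|\Phi^t(I-\Pi)\|\le C\rho_1^t,\qquad \|\Phi^{-t}\Pi\|\le Ct^p\rho^{-t},\qquad t\ge1 .
\]
For $x\in O$, start $\tilde X$ at the $(\varepsilon,W)$ coordinates of $x$. By \eqref{eq:arch}, $V(F^tx)\le\tilde V_t$. By Step 2, $\tilde V_t\le\rho^t\exp(-2\sqrt t)$ has positive probability for all large $t$, uniformly in $x\in O$. Hence $V(F^tx)\le\rho^t\exp(-2\sqrt t)$ for those $t$.

Consider the following experiment. Take $X_0$ uniform on a coordinate box in $O$, take $e_1,\dots,e_{t_0}$ independent and uniform on $[-\iota,\iota]$, and then follow $Q$. By \eqref{eq:dens}, the law of the limit chain started from $\nu$ dominates a positive multiple of the law of this experiment. For $\iota=\iota(t_0)$ small enough,
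\[
0<V_{t_0}\le\rho^{t_0}\exp(-\sqrt{t_0}),\qquad |\varepsilon_t|\le(\rho_1/2)^t\quad(1\le t\le t_0).
\]
At time $t_0$ start a reference chain from the $(\varepsilon,W)$ coordinates of $X_{t_0}$. Set $\varepsilon_{t+1}=-\sgn(M(X_t))\tilde\varepsilon_{t+1}$ as long as $|M(X_t)|\ge S(X_t)$. Let $\mathcal H$ be the $\sigma$-field generated by the $(\varepsilon,W)$ coordinates of $X_0$, by $e_1,\dots,e_{t_0}$ and by $\tilde X$. It is independent of the $U$ coordinates of $X_0$.

Apply the doubling scheme to the level
\[
\sqrt{t_0}-\{\log\tilde V_t-\log\tilde V_{t_0}-\gamma_0(t-t_0)\},\qquad t\ge t_0 .
\]
During the initial run of successful stages, a stage begun at level $\ell$ has $t\le(1+2K_1)\ell^2$ and level at least $\ell/2$. So by \eqref{eq:double} the events
\[
\mathcal A_n=\{\tilde V_t\le\rho^t\exp(-c\sqrt t)\text{ for }t_0\le t\le n\}\in\mathcal H
\]
have probabilities with infinite sum.

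Put $\bY_t=\Phi^{-t}\Pi\bU_t$, and let $\bc_t$ in the range of $\Pi$ represent the functional $\mathbf y\mapsto\bc'\Phi^t\mathbf y$ on that range. By Step 2, $\bc$ annihilates no eigenvector of $\Phi$, so $\|\bc_t\|\ge c\rho^t$. In the range of $\Pi$ define the slabs
\[
\Sigma_t=\{\mathbf y:|\bc_t'\mathbf y|\le t^{-2}\|\bc_t\|\}.
\]
Work on $\mathcal A_n$, let $t_0\le t<n$, and suppose that $|M|\ge S$ has held at all times in $[t_0,t)$. By \eqref{eq:M} and the bounds on the innovations, for $t_0$ large,
\[
|M(X_t)-\bc_t'\bY_t|\le C\rho_1^t+C\sum_{j=1}^t\rho_1^{t-j}|\varepsilon_j|\le\rho^tt^{-3},\qquad S(X_t)\le\rho^tt^{-3}.
\]
The $\mathcal H$-measurable vector $\mathbf a_t=-\tilde\varepsilon_{t+1}\Phi^{-t-1}\Pi\bb$ satisfies $\|\mathbf a_t\|\le t^{-3}$. If $\bY_t\notin\Sigma_t$, then $M(X_t)$ has the sign of $\bc_t'\bY_t$ and $|M(X_t)|\ge(ct-1)S(X_t)$. So $|M|\ge S$ continues to hold, $X_t\notin\cG$, and
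\[
\bY_{t+1}=\bY_t+\sgn(\bc_t'\bY_t)\,\mathbf a_t .
\]
Off $\Sigma_t$, this map is a translation on each side of the hyperplane $\bc_t'\mathbf y=0$ and moves no point across it. It is therefore injective and preserves volume.

Given $\mathcal H$, the vector $\bY_{t_0}$ has density at most $C$ and lies in a fixed ball. By induction, the same holds for $\bY_t$ restricted to the event that no slab was entered during $[t_0,t)$. The conditional probability of a first entrance at time $t$ is thus at most $Ct^{-2}$, and these bounds sum to less than $1/2$ for large $t_0$. On $\mathcal A_n$, the chain therefore avoids $\cG$ during $[t_0,n)$ with conditional probability at least $1/2$. Summing over $n$ shows that the first visit to $\cG$ at or after $t_0$ has infinite mean, which is the required contradiction.
\end{proof}

\begin{lemma}\label{lem:non}
The kernel $P$ has no invariant probability if $\gamma>0$. It has none if $\gamma=0$ and the hypothesis of Lemma~\ref{lem:tail} holds.
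\end{lemma}

\begin{proof}
Suppose that $\pi$ is invariant. By Lemma~\ref{lem:smooth} and the construction of $O$, we have $\lambda\circ\nu\ll\pi$ for every $\lambda>0$. Start the model chain and the limit chain at the same point and couple them maximally at each step. If they agree up to time $t$, they separate at the next step with probability at most $CS(X_t)^{-1/2}$.

For a cycle of the limit chain begun in $O$, \eqref{eq:low1} gives
\begin{equation}\label{eq:J}
J:=\max_{0\le t\le T}\log^+\{1/S(X_t)\}\le C+\sum_{t=1}^T\log(1/\underline e_t).
\end{equation}
Since $ET<\infty$ and the summands have bounded conditional means, $EJ<\infty$. Let $J_j$ be this variable for the rescaled $j$th cycle, and put $Z_j=\Delta_1+\dots+\Delta_j$. Throughout the $j$th cycle, $\log S(X_t)\ge Z_{j-1}-J_j$. By Lemma~\ref{lem:regen}, $E\Delta\ge\gamma\,ET\ge0$.

Suppose first that $E\Delta>0$, and let $X_0\sim\nu$. Almost surely $Z_j/j\to E\Delta$ and $(J_j+T_j)/j\to0$, so $\sum_tS(X_t)^{-1/2}<\infty$. Choose $K$ such that this sum is at most $K$ with probability at least $1/2$. Now dilate the starting point by $\lambda$. The probability that the chains separate while the undilated partial sums are at most $K$ is bounded by $CK\lambda^{-1/2}$. For large $\lambda$, the model chain started from $\lambda\circ\nu$ thus tends to infinity with positive probability. Since $\lambda\circ\nu\ll\pi$, this contradicts stationarity.

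Suppose now that $E\Delta=0$. Then $\gamma=0$, and we may assume that $c_0$ was chosen as in Lemma~\ref{lem:tail}. By that lemma and \eqref{eq:J}, $T$ and $J$ have exponential tails, uniformly over starting points in $O$. So does $|\Delta|$, by Lemma~\ref{lem:regen}(i) and the bound $\Delta\ge-J-C$. Thus $Z_j$ obeys the invariance principle with positive variance, uniformly over these starting points.

Start both chains in $\exp(\ell)\circ O$ and apply the doubling scheme to $\ell+Z_j$, counting cycles as steps. In a stage begun at level $\ell$, require in addition that all its cycles have $T_j\le\ell$ and $J_j\le\ell/4$, and that the chains do not separate. The requirement on the cycles fails with probability at most $C\ell^2\exp(-c\ell)$. When it holds, an otherwise successful stage has at most $K_1\ell^3$ time steps, all with $S\ge\exp(\ell/4)$. Separation therefore costs at most $C\ell^3\exp(-\ell/8)$ in probability.

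By \eqref{eq:double}, for large $\ell$ the model chain has infinite expected hitting time of $\{|x|\le1\}$ from every point of $\exp(\ell)\circ O$. Both sets have positive $\pi$-measure. But by Kac's formula, an ergodic stationary chain has finite expected hitting time of a set of positive measure from $\pi$-almost every point. This is a contradiction.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $n_*=r\vee s$. In the limit chain, $v_t=S(X_{t-1})^2$ satisfies
\begin{equation}\label{eq:lin}
v_t=\sum_{i=1}^{n_*}(\alpha_ie_{t-i}^2+\beta_i)v_{t-i},\qquad t>n_*,\qquad e_t=1-\cE_t .
\end{equation}
Let $\mathbf z_t\in\mathbb R^{n_*}$ have $j$th entry $\sum_{i\ge j}(\alpha_ie_{t+j-1-i}^2+\beta_i)v_{t+j-1-i}$. For $t>n_*$ we have $\mathbf z_{t+1}=\hA_t\mathbf z_t$. The first entry of $\mathbf z_t$ is $v_t$, and the $j$th is at most $v_{t+j-1}$. The vector $\mathbf z_{n_*+1}$ is independent of $(\hA_t)_{t>n_*}$. Its moments are bounded for $X_0\in\sS$, and its entries are almost surely positive for $X_0\in\cR$. The matrices are nonnegative, so \eqref{eq:crit} shows that $\Lambda(u)<0$ if and only if $\Lambda_A(u)<0$.

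As in Lemma~\ref{lem:suff}(i), $\gamma_A<0$ if and only if $\Lambda_A(u)<0$ for some $u>0$. All sufficiency statements now follow from Lemma~\ref{lem:suff}(iii).

Conversely, take a stationary solution, and let $j_0$ be the greatest common divisor of the lags with $\alpha_j+\beta_j>0$. The conditional law of $\varepsilon_t$ depends only on $\sigma_t$. So $(\varepsilon_{j_0t},\sigma_{j_0t})$ gives a stationary solution of the reduced log-Gamma model with $p=q=0$ and coefficients $\alpha_{j_0j},\beta_{j_0j}$. This model satisfies (A1). By Lemmas~\ref{lem:non} and \ref{lem:suff}(i), its moment exponent is negative for some $u$. By Lemmas~\ref{lem:sol} and \ref{lem:mom}, it is negative for every $u$ with $E|h(y_t)|^u<\infty$.

Along the residue classes modulo $j_0$, \eqref{eq:lin} splits into copies of the reduced recursion. By the matrix representation of that recursion and \eqref{eq:crit}, negativity of the reduced exponent at $u$ implies $\Lambda(u)<0$, and hence $\Lambda_A(u)<0$. This proves both necessity statements.
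\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
By Lemma~\ref{lem:sol} it suffices to consider invariant probabilities of $P$. Part (i) and the other sufficiency statements follow from Lemma~\ref{lem:suff}. Necessity of the moment condition is Lemma~\ref{lem:mom}. The remaining assertions of (ii) and (iii) follow from Lemma~\ref{lem:non}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
If the second moment is finite, taking expectations in \eqref{eq:model} gives $\sum_j(\alpha_j+\beta_j)<1$, that is, $g(1)<1$. If $g(1)\ge1$, then $\sum_j\chi_jz^j=g(z)/(1-g(z))$ has a pole in $(0,1]$, and $\Xi=\infty$. So we may assume $g(1)<1$, in which case $\chi_j$ decays exponentially.

In the limit chain put $v_t=S(X_{t-1})^2$ and $\zeta_t=\varepsilon_t^2-v_t$. Solving \eqref{eq:arch} gives
\[
v_t=\bar v_t+\sum_{j=1}^{t-1}\chi_j\zeta_{t-j},\qquad
\sum_{t\ge1}\bar v_tz^t=\frac{\sum_{t\ge1}S(F^{t-1}x)^2z^t}{1-g(z)} .
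\]
The $\zeta_t$ are martingale differences, and $\bar v_t=E_x^Qv_t$ decays exponentially, uniformly on $\sS$. By \eqref{eq:crit}, $\Lambda(2)<0$, which proves (i). Moreover
\[
E_x^Qv_t^2=\bar v_t^2+\sum_{j=1}^{t-1}\chi_j^2E_x^Q\zeta_{t-j}^2,\qquad
5E_x^Qv_t^2\le E_x^Q\zeta_t^2\le8E_x^Qv_t^2,
\]
by \eqref{eq:kurt}. The upper bound is an equality in the log-Gamma model. The lower bound is an equality in the logit-Beta model with $p=q=0$, where $M=0$.

Suppose that $E_x^Q\zeta_t^2\le\kappa E_x^Qv_t^2$ for all $t$, with $\kappa\,\Xi<1$. The resulting defective renewal inequality gives uniform exponential decay of $E_x^Qv_t^2$, so $\Lambda(4)<0$. Conversely, if $\Lambda(4)<0$, then $\sum_tE_x^Qv_t^2$ is finite. If also $E_x^Q\zeta_t^2\ge\kappa E_x^Qv_t^2$ for all $t$, summing the identity over $t$, for a starting point with $S(x)>0$, gives $\kappa\,\Xi<1$. Parts (ii) and (iii) follow from Theorems~\ref{thm:gamma} and \ref{thm:beta}.
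\end{proof}

\end{document}
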